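# Strict copositivity as a constraint qualification for optimization problems with variational inequality constraints

Claude

*Autonomous unpublished manuscript*

We study finite dimensional optimization problems constrained by a variational inequality over a fixed closed convex set, with the upper level variable in a closed convex set. We prove Fritz John conditions in which the negative of the multiplier is a critical direction. It follows that strict copositivity of one matrix on the critical cone is a constraint qualification, although it implies neither calmness, nor Guignard's condition, nor asymptotic regularity. For $C^2$-cone reducible sets, such as polyhedra and semidefinite cones, the resulting Kuhn-Tucker conditions imply those of Ye and Ye, and the multiplier lies in a closed subcone of the limiting normal cone that cannot be reduced further. For arbitrary closed convex sets we obtain the conditions with the Clarke Jacobian of the projection in place of the coderivative. For bilevel programs with a convex, nondegenerate lower level problem over a cone reducible set, the ordinary second order sufficient condition suffices for multipliers to exist.

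## 1. Introduction

Let $\Omega_1\subset R^n$ and $\Omega_2\subset R^m$ be closed convex sets, and let $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$. We consider the *optimization problem with variational inequality constraints*

$$\text{(OPVIC)}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in\Omega_1,\quad F(x,y)\in N(y,\Omega_2),$$

where $N(y,\Omega_2)=N_{\Omega_2}(y)$ is the normal cone, taken to be empty if $y\notin\Omega_2$. When $F=-\nabla_y g$ with $g$ convex in $y$, this is a bilevel programming problem.

Let $\bar z=(\bar x,\bar y)$ be a solution and put $\bar w=F(\bar z)$. For Lipschitz, regular $f$ and continuously differentiable $F$, Ye and Ye (1997, Theorem 3.2) proved that there are $\eta,\xi\in R^m$ with

$$0\in\partial_x f(\bar z)\times\partial_y f(\bar z)-\nabla F(\bar z)^\top\eta+N(\bar x,\Omega_1)\times\{\xi\},\qquad \xi\in D^*N_{\Omega_2}(\bar y,\bar w)(\eta). \tag{1}$$

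This is now called M-stationarity. Their basic assumption is that the map

$$\Sigma(v):=\{(x,y)\in\Omega_1\times R^m: v\in -F(x,y)+N(y,\Omega_2)\}$$

is pseudo upper-Lipschitz continuous, or *calm*, at $(0,\bar z)$. Their other three assumptions are strong monotonicity of $-F$ in $y$, absence of nonzero abnormal multipliers, and a rank condition. Each of them implies calmness.

Later work has weakened the hypothesis. M-stationarity holds under calmness of the problem in Clarke's sense (Ye 2000), under a Guignard type condition in the polyhedral case (Flegel, Kanzow and Outrata 2007), and under asymptotic regularity (Mehlitz 2020). For nonpolyhedral sets, Gfrerer (2019) combines Guignard's condition with calmness of the linearized constraints. Verifiable conditions on the lower level, such as strong regularity (Outrata 1999, Ye 2000) and the second order conditions of Gfrerer and Ye (2017), again imply calmness.

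The conclusion has also been sharpened; see Gfrerer (2014, 2019), Benko and Gfrerer (2018) and Gfrerer and Ye (2020). The work closest to ours is that of Harder (2021) on scalar complementarity constraints under a Guignard type condition. Using the Poincaré-Miranda theorem, he showed that at each degenerate index one can discard either of the two half-lines by which M-stationarity differs from strong stationarity. For semidefinite complementarity, M-stationarity was made explicit by Ding, Sun and Ye (2014), and it is the condition targeted by recent algorithms (Hou, Peng and Ding 2026).

In this paper we show that a multiplier can be chosen with $-\eta$ in the critical cone

$$\mathcal K:=T(\bar y,\Omega_2)\cap\bar w^\perp ,$$

and that in Fritz John form this needs no constraint qualification. The restriction then applies to abnormal multipliers too, and these are excluded as soon as

$$\langle-\nabla_yF(\bar z)d,d\rangle>0\qquad\forall d\in\mathcal K\setminus\{0\}. \tag{2}$$

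Thus strong monotonicity can be replaced by strict copositivity on $\mathcal K$ at the single point $\bar z$. A curvature term weakens (2) further. In Example 4.1, (2) holds while calmness, Guignard's condition and asymptotic regularity all fail. To our knowledge (2) has not been recognized as a constraint qualification, even for $\Omega_2=R^m_+$.

Our main result, Theorem 3.2, assumes that $\Omega_2$ has a *conic model* at $(\bar y,\bar w)$. This holds for every $C^2$-cone reducible set, and for every closed convex set if $\bar w=0$. The theorem gives (1) under (2) and under each of the four assumptions of Ye and Ye. It also places the multiplier in an explicit subcone of the limiting normal cone, which is minimal among closed sets and which for the orthant is one of Harder's cones. The map $F$ need only be continuous near $\bar z$ and differentiable at $\bar z$. The use of a fixed point theorem for multiplier rules with such data goes back to Halkin (1974).

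In two respects we are less general than Ye and Ye. First, they allow any set $\Omega_1$, whereas we need convexity or the substitute in Remark 3.2. Second, if $\Omega_2$ has no conic model, we obtain multipliers under (2) only for the convexified form of the coderivative condition (Theorem 3.1). We do not know whether (1) itself holds in that case.

Section 2 collects the geometric facts. The optimality conditions are proved in §3 and applied to bilevel programs in §4, which ends with an example.

## 2. Preliminaries

We write $B$ for the closed unit ball, $K^\circ$ for the polar of a cone $K$, and $P_C$ for the projection onto a closed convex set $C$. The contingent cone and the limiting normal cone of $\Omega$ at $z$ are $T(z,\Omega)$ and $N(z,\Omega)$. The symbol $\partial_C$ denotes Clarke's generalized gradient or Jacobian. Our references for these notions are Clarke (1983) and Rockafellar and Wets (1998). For a closed convex cone $K$,

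$$\operatorname{gph}N_K=\{(d,\nu)\in K\times K^\circ:\langle d,\nu\rangle=0\}.$$

Put $D:=\operatorname{gph}N_{\Omega_2}$ and fix $(\bar y,\bar w)\in D$. By definition, $\xi\in D^*N_{\Omega_2}(\bar y,\bar w)(\eta)$ means $(\xi,-\eta)\in N((\bar y,\bar w),D)$. With $P:=P_{\Omega_2}$ and $t>0$, let

$$D_t:=\frac{D-(\bar y,\bar w)}{t},\qquad P_t(e):=\frac{P(\bar y+\bar w+te)-\bar y}{t}.$$

Each $P_t$ is nonexpansive and vanishes at $0$. Since $w\in N(y,\Omega_2)$ if and only if $y=P(y+w)$, and since $N_{\Omega_2}$ is monotone,

$$D_t=\{(a,b):a=P_t(a+b)\},\qquad \langle a,b\rangle\ge0\quad\forall (a,b)\in D_t. \tag{3}$$

We measure the curvature of $\Omega_2$ as follows.

**DEFINITION 2.1.** For $d\in R^m$, let $\kappa(d)$ be the infimum of $\liminf_k\langle a_k,b_k\rangle$ over all sequences with $0<s_k\to0$, $(a_k,b_k)\in D_{s_k}$, $a_k\to d$ and $s_kb_k\to0$. If there is no such sequence, put $\kappa(d):=+\infty$.

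**PROPOSITION 2.1.** *One has $\kappa\ge0$, $\kappa(0)=0$, and $\kappa(d)=+\infty$ for $d\notin\mathcal K$.*

PROOF. The first two assertions follow from (3) and $(0,0)\in D_t$. If $\kappa(d)<\infty$, take sequences as in the definition with $\langle a_k,b_k\rangle$ bounded. Since $\bar y+s_ka_k\in\Omega_2$, we have $d\in T(\bar y,\Omega_2)$ and $\langle\bar w,a_k\rangle\le0$. Since $\bar w+s_kb_k\in N(\bar y+s_ka_k,\Omega_2)$, we also have $\langle \bar w,a_k\rangle\ge-s_k\langle a_k,b_k\rangle$. Hence $\langle\bar w,d\rangle=0$. □

**DEFINITION 2.2.** A *conic model* of $\Omega_2$ at $(\bar y,\bar w)$ is a pair $(K,H)$, where $K$ is a closed convex cone and $H$ is a symmetric matrix that is positive semidefinite on $K-K$, such that

$$T((\bar y,\bar w),D)\subset D_0:=\{(d,Hd+\nu):(d,\nu)\in\operatorname{gph}N_K\}.$$

Recall that $\Omega_2$ is *$C^2$-cone reducible* at $\bar y$ if it coincides near $\bar y$ with $\Xi^{-1}(Q)$, where $Q$ is a closed convex cone, $\Xi$ is of class $C^2$, $\Xi(\bar y)=0$ and $\nabla\Xi(\bar y)$ is onto. Polyhedra, second order cones, semidefinite cones and their products have this property at every point; see Bonnans and Shapiro (2000) for background.

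The next two propositions restate known facts on directional derivatives of projections (Zarantonello 1971, Bonnans, Cominetti and Shapiro 1998). We prove them in the form needed here.

**PROPOSITION 2.2.** (a) *If $\bar w=0$, then $(\mathcal K,0)$ is a conic model.*

(b) *If $\Omega_2$ is $C^2$-cone reducible at $\bar y$, then $(\mathcal K,H)$ is a conic model, where $H=\nabla^2\langle\mu,\Xi\rangle(\bar y)$ and $\mu$ is determined by $\bar w=\nabla\Xi(\bar y)^\top\mu$.*

PROOF. Let $(a_k,b_k)\in D_{t_k}$ converge to $(d,b)$, where $t_k\downarrow0$, and put $y_k=\bar y+t_ka_k$.

(a) Here $b_k\in N(y_k,\Omega_2)$, so $b\in N(\bar y,\Omega_2)=\mathcal K^\circ$. Also $d\in\mathcal K$, and $\langle d,b\rangle\ge0$ by (3). Hence $(d,b)\in\operatorname{gph}N_{\mathcal K}$.

(b) Put $A=\nabla\Xi(\bar y)$ and $Q_\mu=Q\cap\mu^\perp$. By surjectivity, $N(y,\Omega_2)=\nabla\Xi(y)^\top N(\Xi(y),Q)$ near $\bar y$ and $\mathcal K=A^{-1}(Q_\mu)$. Write $\bar w+t_kb_k=\nabla\Xi(y_k)^\top\mu_k$ with $\mu_k\in N(\Xi(y_k),Q)$. Then

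$$\nabla\Xi(y_k)^\top\frac{\mu_k-\mu}{t_k}\to b-Hd .$$

As $A^\top$ is injective, $(\mu_k-\mu)/t_k$ converges to some $\mu'$ with $A^\top\mu'=b-Hd$.

The vectors $c_k=\Xi(y_k)/t_k\in Q$ tend to $Ad$ and satisfy $\langle\mu_k,c_k\rangle=0$. Hence $Ad\in Q_\mu$. For $c\in Q_\mu$ we have $\langle\mu_k-\mu,c\rangle\le0$, so $\mu'\in Q_\mu^\circ$. Finally $\langle\mu_k-\mu,c_k\rangle=-\langle\mu,c_k\rangle\ge0$, so $\langle\mu',Ad\rangle=0$. Thus $(d,b-Hd)\in\operatorname{gph}N_{\mathcal K}$.

It remains to check semidefiniteness. Given $d\in\mathcal K$, the implicit function theorem provides $y(t)=\bar y+td+o(t)$ with $\Xi(y(t))=tAd$. For small $t>0$,

$$\nabla\Xi(y(t))^\top\mu=\bar w+tHd+o(t)$$

belongs to $N(y(t),\Omega_2)$. Monotonicity of $N_{\Omega_2}$ along two such curves gives $\langle H(d-d'),d-d'\rangle\ge0$ for all $d,d'\in\mathcal K$. □

**PROPOSITION 2.3.** *Let $(K,H)$ be a conic model. As $t\downarrow0$, $P_t$ converges uniformly on bounded sets to a nonexpansive map $P_0$, and*

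$$T((\bar y,\bar w),D)=D_0=\{(a,b):a=P_0(a+b)\}.$$

*Moreover $\kappa(d)\le\langle Hd,d\rangle$ for $d\in K$, and $K\subset\mathcal K$.*

PROOF. The set $D_0$ is monotone, so for each $e$ there is at most one $a$ with $(a,e-a)\in D_0$. The family $P_t(e)$ is bounded, and by (3) each of its cluster points $a$ satisfies $(a,e-a)\in T((\bar y,\bar w),D)\subset D_0$. Hence $P_t(e)$ converges and the displayed equalities hold. The convergence is uniform on bounded sets because the $P_t$ are nonexpansive.

For $d\in K$ the vector $(d,Hd)$ is tangent to $D$, which gives the bound on $\kappa(d)$. Proposition 2.1 then gives $K\subset\mathcal K$. □

We now introduce the cone in which the multipliers will lie.

**DEFINITION 2.3.** For a closed convex cone $K\subset R^m$, let

$$\mathcal N(K):=\operatorname{cl}\{(p-\nu,\theta):\ p,\nu\in K^\circ,\ \theta\in K,\ \langle\theta,\nu\rangle=0\}.$$

**PROPOSITION 2.4.** (a) *If $(\zeta,\theta)\in\mathcal N(K)$, then $\theta\in K$, $\zeta\in K^\circ-K^\circ$ and $\langle\zeta,\theta\rangle\le0$.*

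(b) *$\mathcal N(K)\subset N(0,\operatorname{gph}N_K)$, and the inclusion is strict unless $K$ is a subspace.*

(c) *If $(K,H)$ is a conic model and $(\zeta,-\eta)\in\mathcal N(K)$, then $H\eta+\zeta\in D^*N_{\Omega_2}(\bar y,\bar w)(\eta)$.*

PROOF. (a) These are closed conditions, and they hold for the pairs $(p-\nu,\theta)$ in Definition 2.3.

(b) For such a pair and any $(d,w)\in\operatorname{gph}N_K$,

$$\langle p-\nu,d\rangle+\langle\theta,w-\nu\rangle\le-\langle\nu,d\rangle=\langle w-\nu,d\rangle\le\tfrac12\|(d,w)-(0,\nu)\|^2 .$$

So $(p-\nu,\theta)$ is a proximal normal to the cone $\operatorname{gph}N_K$ at $(0,\nu)$, and hence at $(0,t\nu)$ for every $t>0$. The inclusion follows.

If $K$ is not a subspace, choose $\theta\in(K-K)\setminus K$. Then $(\theta,0)\in\mathcal N(K^\circ)\subset N(0,\operatorname{gph}N_{K^\circ})$. Exchanging the two factors gives $(0,\theta)\in N(0,\operatorname{gph}N_K)$. By (a), this pair is not in $\mathcal N(K)$.

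(c) The set $D_0$ is the preimage of $\operatorname{gph}N_K$ under the isomorphism $(a,b)\mapsto(a,b-Ha)$. By (b), $(\zeta+H\eta,-\eta)\in N(0,D_0)$. Now use Proposition 2.3 and the inclusion $N(0,T(u,D))\subset N(u,D)$, valid for every closed set $D$ and $u\in D$ (Rockafellar and Wets 1998, Proposition 6.27). □

## 3. Necessary optimality conditions

Throughout this section we assume the following.

**(A)** The sets $\Omega_1,\Omega_2$ are closed and convex, $\bar z=(\bar x,\bar y)$ is a local solution of (OPVIC), $f$ is Lipschitz of rank $L_f$ near $\bar z$, and $F$ is continuous near $\bar z$ and Fréchet differentiable at $\bar z$.

As before, $\bar w=F(\bar z)$. We look for $\alpha\ge0$ and $\eta,\xi\in R^m$ such that

$$0\in\alpha\,\partial_Cf(\bar z)-\nabla F(\bar z)^\top\eta+N(\bar x,\Omega_1)\times\{\xi\}. \tag{4}$$

Let $\varphi:=f^\circ(\bar z;\cdot)$ be Clarke's directional derivative. It is sublinear, and $\partial\varphi(0)=\partial_Cf(\bar z)$. For $h=(h_x,h_y)$ put

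$$T:=T(\bar x,\Omega_1)\times R^m,\qquad Lh:=(h_y,\nabla F(\bar z)h),$$

$$M(r):=\{h\in T:\|h\|\le r,\ \varphi(h)\le-1\}.$$

The set $M(r)$ is compact and convex, and (4) reads $0\in\alpha\partial\varphi(0)+L^\top(\xi,-\eta)+T^\circ$.

Local optimality will be used in the following form.

**LEMMA 3.1.** *Fix $r>0$. For all small $t>0$ there are continuous maps $G_t:M(r)\to R^{2m}$ such that $G_t(M(r))\cap D_t=\emptyset$, and $G_t\to L$ uniformly on $M(r)$ as $t\downarrow0$.*

PROOF. Put

$$z_t(h):=(P_{\Omega_1}(\bar x+th_x),\ \bar y+th_y),\qquad G_t(h):=\Big(h_y,\ \frac{F(z_t(h))-\bar w}{t}\Big).$$

The maps $h\mapsto(z_t(h)-\bar z)/t$ are nonexpansive and converge to the identity pointwise on $T$, hence uniformly on $M(r)$. By (A), $G_t$ is continuous for small $t$ and converges uniformly to $L$.

Suppose $G_{t_k}(h_k)\in D_{t_k}$ with $t_k\downarrow0$ and $h_k\in M(r)$. We may assume $h_k\to h\in M(r)$. The points $z_{t_k}(h_k)=\bar z+t_kh+o(t_k)$ are feasible, and

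$$\limsup_k\frac{f(z_{t_k}(h_k))-f(\bar z)}{t_k}\le\varphi(h)\le-1 .$$

This contradicts local optimality. □

We first treat an arbitrary closed convex set $\Omega_2$.

**THEOREM 3.1.** *Assume* (A). *There are $\alpha\ge0$ and $\eta,\xi\in R^m$ with $(\alpha,\eta)\ne0$ that satisfy* (4) *and*

$$\eta=J^\top(\xi+\eta)\quad\text{for some }J\in\partial_CP(\bar y+\bar w), \tag{5}$$

$$-\eta\in\mathcal K,\qquad\langle\xi,\eta\rangle\ge\kappa(-\eta). \tag{6}$$

*One can take $\alpha=1$ if*

$$\kappa(d)-\langle\nabla_yF(\bar z)d,d\rangle>0\qquad\forall d\in\mathcal K\setminus\{0\}, \tag{7}$$

*and in particular if* (2) *holds.*

The coderivative condition in (1) is equivalent to $-\eta\in D^*P(\bar y+\bar w)(-\xi-\eta)$. Condition (5) replaces this last set by its convex hull. The additional information in the theorem is (6).

PROOF. If $\varphi\ge0$ on $T$, take $\alpha=1$ and $\eta=\xi=0$. Otherwise fix $h_0\in T$ with $\varphi(h_0)\le-1$.

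*Step 1. Construction.* Let $k$ be a positive integer with $k^2\ge\|h_0\|$, and put $M=M(k^2)$. Choose $\rho$ with

$$\rho/\sqrt2>2(\|L\|k^2+1)+k+k^2. \tag{8}$$

Let $\mathcal J:=\partial_CP(\bar y+\bar w)+k^{-1}B$, a compact convex set of matrices. Choose $t\in(0,k^{-3})$ so small that Lemma 3.1 applies with $\|G_t-L\|\le1$ on $M$, and that

$$P_t(e)-P_t(e')\in\mathcal J(e-e')\qquad\forall e,e'\in\rho B. \tag{9}$$

The latter is possible by upper semicontinuity of the generalized Jacobian and the mean value theorem (Clarke 1983, Propositions 2.6.2 and 2.6.5).

Put $u(e):=(P_t(e),e-P_t(e))\in D_t$, and note that $\|u(e)\|\ge\|e\|/\sqrt2$. For $(h,e)\in M\times\rho B$, Lemma 3.1 allows us to define the unit vector

$$\lambda=(\xi,\theta):=\frac{G_t(h)-u(e)}{\|G_t(h)-u(e)\|}.$$

Define further

$$a:=\frac{P(\bar y+\bar w/k+kt\theta)-\bar y}{kt},\qquad b:=k(\theta-a),\qquad e':=k(a+b).$$

All these vectors depend continuously on $(h,e)$. The definition of $a$ gives $(\bar w+ktb)/k\in N(\bar y+kta,\Omega_2)$. Hence $(a,b)\in D_{kt}$, and so $u(e')=k(a,b)$. From $\theta=a+b/k$ and $\langle a,b\rangle\ge0$ we get $\|a\|\le1$ and $\|b\|\le k$. In particular $\|e'\|$ and $\|u(e')\|$ are at most $k+k^2<\rho$.

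*Step 2. A fixed point.* For $(h,e,J)\in M\times\rho B\times\mathcal J$, let $X:=J^\top\xi+(I-J)^\top\theta$. Assign to $(h,e,J)$ the set

$$\operatorname*{argmin}_{h'\in M}\langle\lambda,Lh'\rangle\ \times\ \{P_{\rho B}(e+X)\}\ \times\ \{J'\in\mathcal J:P_t(e)-P_t(e')=J'(e-e')\}.$$

This map has a closed graph and convex values, which are nonempty by (9). By Kakutani's theorem it has a fixed point $(h,e,J)$. At that point $X\in N(e,\rho B)$ and

$$\langle X,e-e'\rangle=\langle\lambda,u(e)-u(e')\rangle. \tag{10}$$

Suppose $\|e\|=\rho$. The left side of (10) is nonnegative. The right side equals

$$\langle\lambda,G_t(h)-u(e')\rangle-\|G_t(h)-u(e)\|\le2\|G_t(h)\|+\|u(e')\|-\|u(e)\|,$$

which is negative by (8). Hence $\|e\|<\rho$ and $X=0$.

Now (10) and the minimality of $h$ give, for all $h'\in M$,

$$\langle\lambda,u(e')\rangle=\langle\lambda,u(e)\rangle\le\langle\lambda,G_t(h)\rangle\le\langle\lambda,Lh'\rangle+1 .$$

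Attach the index $k$ to these objects. Since $\theta_k=a_k+b_k/k$, we have shown that

$$J_k^\top\xi_k+(I-J_k)^\top\theta_k=0, \tag{11}$$

$$k\big(\langle\xi_k,a_k\rangle+\langle a_k,b_k\rangle+\|b_k\|^2/k\big)\le\langle\lambda_k,Lh'\rangle+1\qquad\forall h'\in M(k^2). \tag{12}$$

*Step 3. Passage to the limit.* Along a subsequence, $\lambda_k\to\lambda=(\xi,\theta)$ with $\|\lambda\|=1$, and $J_k\to J\in\partial_CP(\bar y+\bar w)$. Put $\eta=-\theta$. Then (11) gives (5).

Take $h'=h_0$ in (12). Since $\langle\xi_k,a_k\rangle\ge-1$ and $\langle a_k,b_k\rangle\ge0$, the sequence $\|b_k\|^2/k$ is bounded. Thus $a_k=\theta_k-b_k/k\to\theta$. The same inequality then yields $\limsup_k\langle a_k,b_k\rangle\le-\langle\xi,\theta\rangle$. With $s_k=kt_k$ we have $(a_k,b_k)\in D_{s_k}$, $s_k\to0$ and $s_kb_k\to0$. Hence $\kappa(\theta)\le-\langle\xi,\theta\rangle$, and Proposition 2.1 gives (6).

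Next let $h\in T$ with $\varphi(h)<0$. For large $k$, the vector $h'=k^2h/\|h\|$ lies in $M(k^2)$. The left side of (12) is at least $-k$, so division by $k^2$ gives $\langle\lambda,Lh\rangle\ge0$ in the limit. The convex function $\max\{\varphi,\langle\lambda,L\,\cdot\rangle\}$ is therefore minimized over $T$ at $0$. So for some $\beta\in[0,1]$,

$$0\in(1-\beta)\partial\varphi(0)+\beta L^\top\lambda+T^\circ .$$

Here $\beta>0$ because $\varphi(h_0)<0$. Dividing by $\beta$ gives (4).

Finally, suppose $\alpha=0$. Then (4) gives $\xi=\nabla_yF(\bar z)^\top\eta$, so $\eta\ne0$ because $\lambda\ne0$. By (6), the direction $d=-\eta$ violates (7). Under (7) we thus have $\alpha>0$, and we may divide $(\alpha,\eta,\xi)$ by $\alpha$. This preserves (6), since $\kappa$ is positively homogeneous of degree two. □

When $\Omega_2$ has a conic model, no convexification is needed. The following is our main result.

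**THEOREM 3.2.** *Assume* (A), *and let $(K,H)$ be a conic model of $\Omega_2$ at $(\bar y,\bar w)$. Then there are $\alpha\ge0$ and $\eta,\xi\in R^m$ with $(\alpha,\eta)\neq0$ that satisfy* (4) *and*

$$(\xi-H\eta,\,-\eta)\in\mathcal N(K). \tag{13}$$

*In particular, $-\eta\in K$ and $\xi\in D^*N_{\Omega_2}(\bar y,\bar w)(\eta)$. One can take $\alpha=1$ under any one of the following assumptions.*

(a) *$\Sigma$ is calm at $(0,\bar z)$ with modulus $\mu$: for some neighborhood $V$ of $\bar z$ and all small $v$, $\Sigma(v)\cap V\subset\Sigma(0)+\mu\|v\|B$.*

(b) *There is $\delta>0$ such that $\langle(H-\nabla_yF(\bar z))d,d\rangle\ge\delta\|d\|^2$ for all $d\in K$. This holds in particular under* (2) *or* (7).

(c) *No $\eta\ne0$ satisfies both*

$$\nabla_xF(\bar z)^\top\eta\in N(\bar x,\Omega_1)\quad\text{and}\quad(\nabla_yF(\bar z)^\top\eta-H\eta,\,-\eta)\in\mathcal N(K).$$

*In addition, $\eta$ can be chosen with $\|\eta\|\le L_f\mu$ in case* (a) *and $\|\eta\|\le L_f/\delta$ in case* (b).

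The proof rests on the following solvability lemma.

**LEMMA 3.2.** *Let $K\subset R^m$ be a closed convex cone and let $A:R^{n+m}\to R^{2m}$ be linear. Suppose that no nonzero $(\alpha,\lambda)\in R_+\times\mathcal N(K)$ satisfies*

$$0\in\alpha\partial\varphi(0)+A^\top\lambda+T^\circ. \tag{14}$$

*Then there is $r>0$ such that $M(r)\neq\emptyset$ and every continuous map $G=(G_1,G_2):M(r)\to R^{2m}$ with $\|G(h)-Ah\|\le1$ on $M(r)$ takes a value in $\operatorname{gph}N_K$.*

PROOF. The cone $\mathcal N(K)$ is closed and $\partial\varphi(0)$ is compact. By compactness and homogeneity there is $r>0$ such that

$$r\operatorname{dist}(0,\ \alpha g+A^\top\lambda+T^\circ)\ge\alpha+\|\lambda\| \tag{15}$$

for all $\alpha\ge0$, $g\in\partial\varphi(0)$ and $\lambda\in\mathcal N(K)$. For $\nu\in K^\circ$, consider the closed convex cone

$$C(\nu):=(K\cap\nu^\perp)\times\operatorname{cl}(K^\circ-R_+\nu).$$

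Its two factors are polar to each other, so

$$C(\nu)^\circ=\operatorname{cl}(K^\circ-R_+\nu)\times(K\cap\nu^\perp)\subset\mathcal N(K).$$

We claim that

$$\text{for all }\nu\in K^\circ\text{ and }c\in B\text{ there is }h\in M(r)\text{ with }Ah+c\in C(\nu). \tag{16}$$

If not, then for some $\nu$ and $c$ the function

$$h\mapsto\max\{\varphi(h)+1,0\}+\operatorname{dist}(Ah+c,C(\nu))$$

is positive on $T\cap rB$. This function is the maximum of $\alpha+\langle\alpha g,h\rangle+\langle\lambda,Ah+c\rangle$ over the compact convex set of triples $(\alpha,\alpha g,\lambda)$ with $\alpha\in[0,1]$, $g\in\partial\varphi(0)$ and $\lambda\in C(\nu)^\circ\cap B$. By the minimax theorem, one such triple satisfies

$$0<\alpha+\langle\lambda,c\rangle+\min_{h\in T\cap rB}\langle\alpha g+A^\top\lambda,h\rangle
=\alpha+\langle\lambda,c\rangle-r\operatorname{dist}(0,\alpha g+A^\top\lambda+T^\circ).$$

This contradicts (15) and proves (16).

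Now let $G$ be given. For $(h,u)\in M(r)\times B$, with $u\in R^m$, let $\Gamma(h,u)$ be the set of all $(h',u')\in M(r)\times B$ such that $u'$ maximizes $\langle G_2(h),\cdot\rangle$ over $B$ and the pair $(a,b):=Ah'+G(h)-Ah$ satisfies

$$a\in K,\qquad\langle a,P_{K^\circ}u\rangle=0,\qquad\langle b,P_Ku\rangle\le0. \tag{17}$$

The map $\Gamma$ has a closed graph and convex values. By Moreau's decomposition, $P_Ku\in K\cap(P_{K^\circ}u)^\perp$, so every element of $C(P_{K^\circ}u)$ satisfies (17). By (16), the values of $\Gamma$ are therefore nonempty.

Kakutani's theorem gives a fixed point $(h,u)$, at which $(a,b)=G(h)$ satisfies (17). If $b=0$, then $(a,b)\in K\times\{0\}\subset\operatorname{gph}N_K$. If $b\ne0$, then $u=b/\|b\|$, and (17) gives

$$\|P_Ku\|^2=\langle u,P_Ku\rangle\le0 .$$

Thus $u=P_{K^\circ}u$. Hence $b\in K^\circ$ and $\langle a,b\rangle=0$, and again $(a,b)\in\operatorname{gph}N_K$. □

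PROOF OF THEOREM 3.2. Put $Ah:=(h_y,\nabla F(\bar z)h-Hh_y)$. Suppose that (14) has no nonzero solution in $R_+\times\mathcal N(K)$. Take $r$ from Lemma 3.2 and $G_t$ from Lemma 3.1. For $h\in M(r)$, write $G_t(h)=(a,b)$ and define

$$a':=a+(P_0-P_t)(a+b),\qquad b':=a+b-a',\qquad\tilde G_t(h):=(a',\,b'-Ha').$$

By Lemma 3.1 and Proposition 2.3, $\tilde G_t$ is continuous and tends to $A$ uniformly on $M(r)$. For small $t$, Lemma 3.2 gives $h\in M(r)$ with $\tilde G_t(h)\in\operatorname{gph}N_K$, that is, $(a',b')\in D_0$. Then $a'=P_0(a+b)$, so $a=P_t(a+b)$. By (3) this means $G_t(h)\in D_t$, contrary to Lemma 3.1.

Hence (14) has a nonzero solution $(\alpha,(\zeta,\theta))$. With $\eta=-\theta$ and $\xi=\zeta+H\eta$, it gives (4) and (13). If $\alpha=0$ and $\eta=0$, then (4) forces $\xi=0$ and so $\zeta=0$. Therefore $(\alpha,\eta)\ne0$. The two stated consequences of (13) follow from Proposition 2.4.

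It remains to obtain $\alpha>0$, since we can then divide by $\alpha$.

Under (c), this is immediate from (4) and (13).

Under (b), the $y$-component of (4) reads

$$0=\alpha g_y-\nabla_yF(\bar z)^\top\eta+H\eta+\zeta,\qquad\|g_y\|\le L_f .$$

Take the inner product with $\eta$. Since $-\eta\in K$ and $\langle\zeta,\eta\rangle\ge0$, we get $\delta\|\eta\|^2\le\alpha L_f\|\eta\|$. So $\|\eta\|\le\alpha L_f/\delta$, which forces $\alpha>0$. Note also that (2) implies (7), and (7) implies (b) by Proposition 2.3 and compactness of the unit sphere.

Under (a), we use the exact penalization argument of Ye and Ye (1997, Lemma 3.1). If $z\in\Sigma(v)$ and $(z,v)$ is near $(\bar z,0)$, there is $z^*\in\Sigma(0)$ with $\|z-z^*\|\le\mu\|v\|$. Then $f(\bar z)\le f(z^*)\le f(z)+L_f\mu\|v\|$. Thus $((\bar x,0),\bar y)$ is a local solution of

$$\text{minimize } f(x,y)+L_f\mu\|v\|\quad\text{subject to }(x,v)\in\Omega_1\times R^m,\quad F(x,y)+v\in N(y,\Omega_2).$$

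This problem satisfies (A) and has the same conic model. The first part of the theorem, applied to it, gives (4) and (13) with $(\alpha,\eta)\ne0$. Its $v$-component gives $\|\eta\|\le\alpha L_f\mu$. Hence $\alpha>0$. □

**REMARK 3.1.** Under (A), and given a conic model, Theorem 3.2 contains all four cases of Ye and Ye (1997, Theorem 3.2). Their assumption (a) is ours. Their strong monotonicity assumption implies (2). Their assumptions (c) and (d) imply our (c), by Proposition 2.4(c). For regular $f$ one has $\partial_Cf\subset\partial_xf\times\partial_yf$, so (4) with $\alpha=1$ and (13) imply (1). By Proposition 2.4(b), condition (13) admits strictly fewer pairs $(\xi,\eta)$ than the coderivative condition whenever $K$ is not a subspace.

**REMARK 3.2.** Convexity of $\Omega_1$ was needed only to construct $z_t$ in Lemma 3.1. For an arbitrary $\Omega_1$, let $T_1$ be a closed convex cone, and suppose that a continuous map $\pi$ from a neighborhood of $0$ in $T_1$ into $\Omega_1$ satisfies $\pi(h_x)=\bar x+h_x+o(\|h_x\|)$. Such cones are the tents of Boltyanskii (1975). With $\pi(th_x)$ in place of the projection, the same proofs give both theorems with $T_1^\circ$ in place of $N(\bar x,\Omega_1)$.

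The cone in (13) cannot be made smaller, whatever $K$ is.

**PROPOSITION 3.1.** *Let $K\subset R^m$ be a closed convex cone and let $\mathcal N'$ be a closed proper subset of $\mathcal N(K)$. Take $\Omega_1=R^m$, $\Omega_2=K$ and $F(x,y)=x$, so that $(K,0)$ is a conic model at the origin and* (c) *holds. There is a finite convex function $f$ such that the origin solves* (OPVIC), *but* (4) *with $\alpha=1$ has no solution with $(\xi,-\eta)\in\mathcal N'$.*

PROOF. Since $\mathcal N'$ is closed, it misses some pair $\lambda_0=(p-\nu,\theta)$ of the form in Definition 2.3. Write $u=(y,x)$ and $u_0=(0,\nu)$, and put

$$f(x,y):=\|\nu\|\,\|u\|-\langle\lambda_0+u_0,u\rangle .$$

At a feasible point, $y\in K$, $x\in K^\circ$ and $\langle x,y\rangle=0$. Hence

$$\langle\lambda_0+u_0,u\rangle\le\langle\nu,x-y\rangle\le\|\nu\|\,\|u\|,$$

so the origin is a solution.

For $\lambda=(\xi,-\eta)$, inclusion (4) with $\alpha=1$ says that $\|\lambda-\lambda_0-u_0\|\le\|u_0\|$. If also $\lambda\in\mathcal N(K)$, then $-\eta\in K$, and

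$$\|\lambda-\lambda_0\|^2\le2\langle\lambda-\lambda_0,u_0\rangle=2\langle-\eta,\nu\rangle\le0 .$$

Thus $\lambda=\lambda_0\notin\mathcal N'$. □

We close this section by computing $\mathcal N(K)$ in two basic cases. Let $S^q_+$ denote the cone of positive semidefinite symmetric $q\times q$ matrices.

**PROPOSITION 3.2.** *One has*

$$\mathcal N(R^q_+)=\{(\zeta,\theta):\theta_i\ge0,\ \zeta_i\theta_i\le0\ \ \forall i\},\qquad
\mathcal N(S^q_+)=\{(\zeta,\theta):\theta\succeq0,\ \theta\zeta\theta\preceq0\}.$$

PROOF. Definition 2.3 acts factor by factor on a product of cones, so it suffices to prove the second formula. If $p,\nu\preceq0$, $\theta\succeq0$ and $\langle\theta,\nu\rangle=0$, then $\nu\theta=0$ and $\theta(p-\nu)\theta=\theta p\theta\preceq0$. The right side is closed, so it contains $\mathcal N(S^q_+)$.

Conversely, let $\theta\succeq0$ and $\theta\zeta\theta\preceq0$, and let $\Pi$ be the orthogonal projector onto $\ker\theta$. For $\varepsilon>0$, the matrix $\zeta-\varepsilon I$ is negative definite on the range of $\theta$. By the Schur complement criterion, $p:=\zeta-\varepsilon I-s\Pi\preceq0$ for large $s$. Taking $\nu=-s\Pi$ gives $(\zeta-\varepsilon I,\theta)\in\mathcal N(S_+^q)$. Now let $\varepsilon\downarrow0$. □

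In a suitable basis, every critical cone of $S^q_+$ is the product of a subspace and a smaller semidefinite cone. For a subspace $E$ one has $\mathcal N(E)=E^\perp\times E$. So on the degenerate block, (13) consists of just the two matrix inequalities in Proposition 3.2.

## 4. Applications to bilevel programming problems

We now let the lower level constraints depend on $x$. Consider

$$\text{(BP)}\qquad\text{minimize }f(x,y)\quad\text{subject to }x\in\Omega_1,\quad y\in S(x),$$

where $S(x)$ is the solution set of

$$(P_x)\qquad\text{minimize }g(x,y)\quad\text{subject to }\psi(x,y)\in C .$$

We assume that $\Omega_1$ and $C\subset R^q$ are closed and convex, $f$ is locally Lipschitz, and $g,\psi$ are twice continuously differentiable. We also assume that, for each $x\in\Omega_1$, the function $g(x,\cdot)$ is pseudoconvex and the feasible set of $(P_x)$ is convex. With $\ell(x,y,u):=g(x,y)+\langle u,\psi(x,y)\rangle$, the Kuhn-Tucker conditions

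$$\nabla_y\ell(x,y,u)=0,\qquad u\in N(\psi(x,y),C) \tag{18}$$

then imply $y\in S(x)$.

Let $\bar z=(\bar x,\bar y)$ be feasible for (BP), and put $\bar s=\psi(\bar z)$ and $W=\nabla_y\psi(\bar z)$. The lower level problem is *nondegenerate* at $\bar z$ if $W^\top$ is injective on the span of $N(\bar s,C)$. In that case (18) holds at $\bar z$ for exactly one multiplier $\bar u$. Below, derivatives are evaluated at $(\bar x,\bar y,\bar u)$, and $\nabla$ refers to the variables $(x,y)$.

**THEOREM 4.1.** *Under the above assumptions, let $\bar z$ be a local solution of* (BP) *at which the lower level problem is nondegenerate. Let $C$ be $C^2$-cone reducible at $\bar s$, and let $(K,H)$ be its conic model at $(\bar s,\bar u)$ from Proposition* 2.2(b). *Suppose that*

$$\langle\nabla^2_{yy}\ell\,d,d\rangle+\langle HWd,Wd\rangle>0\qquad\text{whenever }d\ne0,\ Wd\in K. \tag{19}$$

*Then there are $\eta_1\in R^m$ and $\eta_2\in R^q$ such that*

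$$0\in\partial_Cf(\bar z)+\nabla(\nabla_y\ell)^\top\eta_1-\nabla\psi^\top\eta_2+N(\bar x,\Omega_1)\times\{0\}, \tag{20}$$

$$(-\eta_2-HW\eta_1,\ -W\eta_1)\in\mathcal N(K). \tag{21}$$

*In particular, $(-\eta_2,-W\eta_1)\in N((\bar s,\bar u),\operatorname{gph}N_C)$.*

Condition (19) is the ordinary second order sufficient condition for the single problem $(P_{\bar x})$; see Bonnans and Shapiro (2000).

PROOF. Take $(y,u,s)$ as the lower level variable, and put

$$\Omega_2=R^m\times R^q\times C,\qquad F(x,y,u,s)=\big(-\nabla_y\ell(x,y,u),\ \psi(x,y)-s,\ u\big).$$

The resulting variational inequality is (18) with $s=\psi(x,y)$. Hence $(\bar x,\bar y,\bar u,\bar s)$ is a local solution of the corresponding (OPVIC). A conic model is given by the cone $R^m\times R^q\times K$ and the matrix $\operatorname{diag}(0,0,H)$.

Apply Theorem 3.2 and write $\eta=(\eta_1,\eta_2,\eta_3)$. By (13), $\xi=(0,0,\xi_3)$. The $u$-component of (4) gives $\eta_3=W\eta_1$, and the $s$-component gives $\xi_3=-\eta_2$. We obtain (21), and (20) with a factor $\alpha\geq0$ in front of $\partial_Cf(\bar z)$.

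Suppose $\alpha=0$. Then $\nabla^2_{yy}\ell\,\eta_1=W^\top\eta_2$. By (21) and Proposition 2.4(a), $-W\eta_1\in K$ and

$$0\ge\langle\eta_2+HW\eta_1,W\eta_1\rangle=\langle\nabla^2_{yy}\ell\,\eta_1,\eta_1\rangle+\langle HW\eta_1,W\eta_1\rangle .$$

So $\eta_1=0$ by (19), and hence $\eta_3=0$ and $W^\top\eta_2=0$. Proposition 2.4(a) also gives $\eta_2\in K^\circ-K^\circ$. The cone $K^\circ=\operatorname{cl}(N(\bar s,C)+R\bar u)$ lies in the span of $N(\bar s,C)$, so nondegeneracy yields $\eta_2=0$. This contradicts $(\alpha,\eta)\ne0$.

Thus we may take $\alpha=1$. The last assertion follows from Proposition 2.4(c). □

For $C=R^q_-$ one has $H=0$, and $K$ is a product of copies of $\{0\}$, $R$ and $R_-$. Theorem 4.1 then reads as follows.

**COROLLARY 4.1.** *Under the assumptions of this section, let $C=R^q_-$ and let $\bar z$ be a local solution of* (BP). *Suppose that the gradients $\nabla_y\psi_i(\bar z)$ of the active constraints are linearly independent. Suppose also that $\langle\nabla^2_{yy}\ell\,d,d\rangle>0$ for every $d\ne0$ such that $(Wd)_i=0$ when $\bar u_i>0$, and $(Wd)_i\le0$ when $\bar u_i=\bar s_i=0$. Then* (20) *holds for some $\eta_1,\eta_2$ with*

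$$\begin{aligned}
&(W\eta_1)_i=0&&\text{if }\bar u_i>0,\\
&(\eta_2)_i=0&&\text{if }\bar s_i<0,\\
&(W\eta_1)_i\ge0,\quad(\eta_2)_i(W\eta_1)_i\le0&&\text{if }\bar u_i=\bar s_i=0 .
\end{aligned}$$

The classical route through strong regularity needs the strong second order condition, in which the inequalities $(Wd)_i\le0$ are dropped. The following example shows that the difference is substantial.

**EXAMPLE 4.1.** Consider the problem

$$\begin{aligned}\min\quad&-x+2y_1\\ \text{s.t.}\quad&x\in R,\\&y\in\operatorname{argmin}\{\tfrac12(y_1+y_2)^2-x(y_1+y_2)+(y_1-y_2)^4:\ y\in R^2_+\}.\end{aligned}$$

The lower level problem is convex, with unique solution $y_1=y_2=\max\{x,0\}/2$. So the origin solves the problem. In the form (OPVIC), $\Omega_2=R^2_+$ and

$$F(x,y)=(x-y_1-y_2)(1,1)-4(y_1-y_2)^3(1,-1).$$

At the origin, $\mathcal K=R^2_+$ and $\langle-\nabla_yF(0)d,d\rangle=(d_1+d_2)^2$. Hence (2) holds, and Theorem 3.2 provides multipliers for every locally Lipschitz objective that has a local minimum at the origin. For the given objective they are $\eta=(-1,0)$ and $\xi=(-1,1)$.

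We now check that three of the general constraint qualifications discussed in §1 fail.

*Calmness.* For $t>0$, the point $(t,t,0)$ belongs to $\Sigma(4t^3,-4t^3)$, while its distance from $\Sigma(0)$ is at least $t/\sqrt2$. So $\Sigma$ is not calm, and none of the four assumptions of Ye and Ye holds.

*Guignard's condition.* The direction $h=(1,0,1)$ satisfies $Lh=((0,1),(0,0))\in T(0,D)$, so it is feasible for the linearized constraints. Yet $\nabla f(0)h=-1$, although the origin is a minimizer. Hence the generalized Guignard condition fails, and the theorems of Gfrerer (2019) and Harder (2021) that assume it do not apply.

*Asymptotic regularity.* Let $z_k\to0$, and let $(\zeta_k,\theta_k)$ be normal to $D$ at points tending to $0$. The condition of Mehlitz (2020) requires every limit of vectors $\nabla F(z_k)^\top\theta_k+(0,\zeta_k)$ to equal $\nabla F(0)^\top\theta+(0,\zeta)$ for some $(\zeta,\theta)\in N(0,D)$.

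Take $z_k=(0,2/k,1/k)$. The normal cone to $D$ at $((2/k,1/k),0)$ is $\{0\}\times R^2$. Choose $\zeta_k=0$, and choose $\theta_k$ with $\theta_{k,1}+\theta_{k,2}=-1$ and $\theta_{k,1}-\theta_{k,2}=-k^2/12$. Then $\nabla F(z_k)^\top\theta_k=(-1,2,0)$ for all $k$. A representation of this vector at the origin needs $\theta_1+\theta_2=-1$ and $\zeta=(1,-1)$. But for $(\zeta,\theta)\in N(0,D)$, $\zeta_i\ne0$ implies $\theta_i\ge0$. So no such representation exists.
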